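# Which Data Admit Function-Valued Noise?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Denoising diffusion operators perturb a random function by Gaussian noise in the same Hilbert space, and define the score through the density of the perturbed law with respect to the noise. This density exists when the data lie in the Cameron–Martin space of the noise. We ask for which data it exists for *some* function-valued noise, and give a necessary and sufficient condition. The condition compares the nuclear norm of a reconstruction of the data with the mutual information between a sample and its posterior resample. It also determines the required noise power up to constants, independently of the resolution. The proof constructs a unique optimal noise, whose covariance is a multiple of the square root of the second moment of its own denoiser. We further show that every data measure with spectrum $(q_n)$ admits a noise if and only if $\sum_n\sqrt{q_n/\log(n+1)}<\infty$, while for log-concave data the condition is $\sum_n q_n^{2/3}<\infty$. Finally, we exhibit signed distance functions in three dimensions that can be recovered exactly from every function-valued Gaussian noise.

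## 1 Introduction

Diffusion models for functional data are formulated on a Hilbert space $H$ so that they remain meaningful as the grid is refined. In the denoising diffusion operators (DDOs) of Lim et al. (2023), a sample $u\sim\mu$ is perturbed to $v=u+\eta$, where $\eta\sim\gamma_C=N(0,C)$ is independent of $u$. Two requirements are placed on the noise. It must be function-valued, that is, $\operatorname{Tr}C<\infty$, so that a neural operator can process $v$. The law of $v$ must also be equivalent to $\gamma_C$, so that there is a density to differentiate.

These requirements compete, because the first limits the roughness of the noise and the second asks it to be rough enough to hide the data. Lim et al. meet both by assuming $\mu(C^{1/2}H)=1$. For Matérn noise on a $d$-dimensional domain, this forces the data to have more than $d/2$ derivatives. Rougher data are first smoothed, which changes the target. However, the assumption is only sufficient, and $C$ need be neither Matérn nor stationary. This raises a basic question: *for which data can the two requirements be met at all?*

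**Our approach** treats the covariance as the unknown in a convex problem. The optimality condition shows that when every noise is expensive, the denoiser of the best noise certifies this fact. The certificate can then be expressed without reference to any noise.

The contributions are as follows.

1. We characterize the data measures that admit a function-valued noise, with dimension-free upper and lower bounds on its power (Theorem 2).
2. We construct the optimal noise, prove that it is the trace-norm limit of its discretizations, and show that its denoiser takes values in the Cameron–Martin space even when the data do not (Theorem 4).
3. We find the exact spectral condition that guarantees a noise, the exact condition for log-concave data, and the exact threshold among Sobolev-type spaces (Theorem 5 and Corollary 6).
4. We show that the signed distance function of two randomly placed balls in $\mathbb R^3$ survives every function-valued Gaussian noise (Theorem 7).

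## 2 Related Works

The Cameron–Martin assumption of Lim et al. (2023) remains a standard route to a density; see Yao et al. (2025) and Pieper-Sethmacher and Paulin (2026, Section 6.1). Pidstrigach et al. (2024) avoid densities by using conditional expectations, and give guidelines for matching the noise to the data. To our knowledge, the class of data for which some trace-class noise yields a density has not been characterized.

For a *fixed* noise, absolute continuity under independent random shifts is a classical subject. The Feldman–Hájek theorem settles Gaussian shifts. The closest general work is Shamov (2016), who identifies such shifts with subcritical Gaussian multiplicative chaos. He proves that the overlap of two samples has all polynomial moments after a change of measure, and discusses exponential moment conditions going back to Kahane. Lev et al. (2015) study detection and exact recovery in a fixed white noise. Our statements instead range over all trace-class covariances. The necessity proof uses the truncated second moment identity from the detection literature (see Banks et al., 2018).

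The derivative formulas for mutual information that we need are due to Palomar and Verdú (2006) and Payaró and Palomar (2009), in the matrix form of Reeves et al. (2018). Pérez-Cruz et al. (2010) use such formulas to obtain fixed-point equations for optimal precoders. Noise proportional to the square root of the *data* covariance appears in the privacy mechanism of Xiao and Devadas (2023). Our recovery arguments use the universal threshold of Donoho and Johnstone (1994) and the ridge functions of Candès (1999).

## 3 Background: Measure Equivalence for a Fixed Noise

Let $H$ be a real separable Hilbert space. A *noise* is a self-adjoint, non-negative, trace-class operator $C$ on $H$. It is *positive* if it is injective. We write $\nu_C=\mu*\gamma_C$.

**Definition 1.** A noise $C$ *masks* $\mu$ if $\nu_C$ and $\gamma_C$ are equivalent. The measure $\mu$ is *maskable* if some noise masks it. It is *indelible* if, for every noise, $u$ is almost surely a measurable function of $u+\eta$.

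For a positive noise with eigenpairs $(c_j,\varphi_j)$, set
$$[a,b]_n=\sum_{j\le n}\frac{\langle a,\varphi_j\rangle\langle b,\varphi_j\rangle}{c_j},\qquad L^n_a(w)=\exp\Big([a,w]_n-\tfrac12[a,a]_n\Big).$$
Then $L_a^n$ is the density of $N(a,C)$ with respect to $\gamma_C$ on the first $n$ coordinates, and
$$L^n_aL^n_b=e^{[a,b]_n}L^n_{a+b}.\tag{1}$$
The densities $\int L_a^n\,d\mu(a)$ form a $\gamma_C$-martingale. By (1), this martingale is bounded in $L^2$, and hence $\nu_C\ll\gamma_C$, whenever
$$\sup_n\iint e^{[a,b]_n}\,d\mu(a)\,d\mu(b)<\infty.\tag{2}$$

Maskability depends only on the null sets of $\mu$. A criterion involving moments must therefore allow a small fraction of the data to be discarded. We write $\mu_A$ for $\mu$ conditioned on a Borel set $A$.

## 4 Data-Adapted Noise

### 4.1 An Information Criterion

Suppose that $u\sim\mu$ has a finite second moment. An *observation* is any random variable $Z$, with values in a Polish space, that is jointly distributed with $u$. Let $u'$ be a fresh sample from the conditional law of $u$ given $Z$, and put
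$$M_Z=\mathbb E[u\otimes u']=\mathbb E\big[\mathbb E[u|Z]\otimes\mathbb E[u|Z]\big].$$
One may view $u\to Z\to u'$ as an autoencoder with an exact posterior decoder. Define
$$\mathcal N(\mu)=\sup_Z\frac{\big(\operatorname{Tr}M_Z^{1/2}\big)^2}{1+I(u;u')},\tag{3}$$
where $I$ denotes mutual information. No Gaussian measure enters this definition.

**Theorem 2 (Information Criterion).**

(a) *Let $\mu$ have bounded support and $\mathcal N(\mu)\le K$, with $0<K<\infty$. For every $\delta\in(0,1]$ there is a noise with*
$$\operatorname{Tr}C\le 2K/\delta,\qquad \operatorname{KL}(\nu_C\|\gamma_C)\le\delta.$$

(b) *Let $\mu$ have bounded support, and let $C$ be a positive noise with $\operatorname{TV}(\nu_C,\gamma_C)\le\varepsilon\le1/16$. There is a set $A$ with*
$$\mu(A)\ge1-8\varepsilon,\qquad \mathcal N(\mu_A)\le12\operatorname{Tr}C.$$

(c) *An arbitrary probability measure $\mu$ on $H$ is maskable if and only if there are bounded sets $A$, of measure arbitrarily close to one, with $\mathcal N(\mu_A)<\infty$. In that case there is a positive noise $C$ such that $\sigma^2C$ masks $\mu$ for every $\sigma>0$.*

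All proofs are given in Appendix B. The last assertion means that one covariance serves for every level of an annealing schedule.

For comparison, let $Q_A$ be the second moment operator of $\mu_A$. Some noise satisfies $\mu(C^{1/2}H)=1$ exactly when $\operatorname{Tr}Q_A^{1/2}<\infty$ for bounded sets $A$ of measure arbitrarily close to one. For necessity, apply Cauchy–Schwarz on a Cameron–Martin ball. For sufficiency, take a weighted sum of the operators $Q_A^{1/2}$. Since $M_Z\le Q_A$, with equality for $Z=u$, the Cameron–Martin assumption corresponds to our criterion with the denominator of (3) removed.

**Example.** For $N(0,\mathrm{Id})$ on $\mathbb R^n$, a Gaussian observation with $M_Z=\rho\,\mathrm{Id}$ has $I(u;u')=-\frac n2\log(1-\rho^2)$. The choice $\rho=n^{-1/2}$ gives a ratio of order $n^{3/2}$. This is also the power of isotropic noise needed to keep the relative entropy bounded. Replacing $I(u;u')$ by $I(u;Z)$ would give a ratio of at most $2n$, since $\operatorname{Tr}M_Z\le2I(u;Z)$. The resampling in (3) is therefore essential.

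Taking $Z$ to be a quantization gives an obstruction for low-dimensional data.

**Corollary 3.** *Let $\mu$ be maskable, and suppose that its support can be covered by $N(r)$ balls of radius $r$. For $A$ as in Theorem 2(c), the eigenvalues $q_1\ge q_2\ge\cdots$ of $Q_A$ satisfy*
$$\sum_{j\le n}\sqrt{q_j}\le1+\sqrt{\mathcal N(\mu_A)\big(1+\log N(n^{-1/2})\big)}.$$

If the support has finite box dimension, the right side is $O(\sqrt{\log n})$. Under the manifold hypothesis, the Cameron–Martin condition $\sum_j\sqrt{q_j}<\infty$ is thus necessary up to this factor.

### 4.2 The Optimal Noise

For $\kappa>0$, consider
$$\mathcal E(C)=\operatorname{KL}(\nu_C\|\gamma_C)+\frac{1}{2\kappa}\operatorname{Tr}C.$$
Let $\Pi_n$ be any finite-rank orthogonal projections increasing to the identity. Let $\mathcal E_n$ be the same functional for the discretized data $\Pi_nu$ on $H_n=\Pi_nH$.

**Theorem 4 (Optimal Noise).** *Suppose that the support of $\mu$ is bounded and is not contained in a proper closed subspace. Each $\mathcal E_n$ has a unique minimizer $C_n$. We have $\inf\mathcal E<\infty$ if and only if $\sup_n\operatorname{Tr}C_n<\infty$, and this holds whenever $\mathcal N(\mu)<\infty$.*

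*In that case $C_n$ converges in trace norm to the unique minimizer $C_*$ of $\mathcal E$. The noise $C_*$ is positive and masks $\mu$. Its denoiser $G(v)=\mathbb E[u|v]$ satisfies*
$$C_*^2=\kappa\,\mathbb E[G(v)\otimes G(v)],\qquad \mathbb E\|C_*^{-1/2}G(v)\|^2=\frac{\operatorname{Tr}C_*}{\kappa}.\tag{4}$$

The subspace condition is harmless, since $H$ can be replaced by the closed span of the support.

In the eigenbasis of $C_*$, Gaussian integration by parts gives
$$\mathbb E\,\partial_jF(v)=c_j^{-1}\,\mathbb E\big[F(v)\langle v-G(v),\varphi_j\rangle\big]$$
for cylindrical $F\in C^1_b$. Thus $G$ is the preconditioned score of Lim et al. in the weak sense, and (4) shows that it is square integrable in the Cameron–Martin norm. By uniqueness, $C_*$ commutes with every linear isometry of $H$ onto itself that preserves $\mu$. In particular, stationary data have a stationary optimal noise.

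### 4.3 Spectral Conditions

We next determine what can be decided from second moments alone. Put $\ell_n=\log(n+1)$.

**Theorem 5 (Spectral Thresholds).** *Let $Q$ be a positive trace-class operator with eigenvalues $q_1\ge q_2\ge\cdots>0$.*

(a) *If $\sum_n\sqrt{q_n/\ell_n}<\infty$, every $\mu$ with $\mathbb E[u\otimes u]=Q$ is maskable.*

(b) *Otherwise, some centered, non-atomic $\mu$ with covariance $Q$ is indelible, and hence not maskable.*

(c) *A log-concave $\mu$ with covariance $Q$ is maskable if and only if $\sum_nq_n^{2/3}<\infty$.*

For Gaussian $\mu$, part (c) also follows from the Feldman–Hájek theorem. Parts (a) and (b) yield a dichotomy for function spaces.

**Corollary 6.** *Let $(e_n)$ be an orthonormal basis, let $s_1\ge s_2\ge\cdots>0$, and let $X=\{\sum_ns_nx_ne_n:x\in\ell^2\}$. If $\sum_ns_n^2/\ell_n<\infty$, every probability measure on $X$ is maskable. Otherwise $X$ carries a non-atomic indelible measure.*

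For $H^{d/2}(\mathbb T^d)\subset L^2(\mathbb T^d)$ we have $s_n^2\asymp1/n$, so the second alternative holds. The limit of $d/2$ derivatives therefore cannot be removed by any choice of covariance. On the other hand, $s_n^2=1/(n\ell_n^{\,\epsilon})$ falls under the first alternative for every $\epsilon>0$, although for $\epsilon\le1$ no noise contains $X$ in its Cameron–Martin space.

## 5 Signed Distance Functions

Signed distance functions (SDFs) of three-dimensional shapes are among the motivating applications of DDOs, and the experiments of Lim et al. include planar SDFs. The two dimensions behave differently.

Let $D$ be the ball of radius $5$ about the origin, and let $H=L^2(D)$. For $\theta$ in the shell $\Theta=\{1\le|\theta|\le2\}$, the function
$$u_\theta(x)=\min(|x|,|x-2\theta|)-\tfrac12$$
is the SDF of two disjoint balls. Its gradient is bounded and of bounded variation, so $u_\theta\in H^s(D)$ for all $s<3/2$. In the plane, we may take $s>1$, and the Cameron–Martin assumption can be met.

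**Theorem 7 (Indelible Shapes).** *In dimension three, if $\theta$ has a Lebesgue density on $\Theta$, then the law of $u_\theta$ is indelible.*

The noise here may be arbitrarily large, non-stationary and adapted to the law of $\theta$. The exact denoiser still returns $u$ itself. If $\eta_t$ is the stationary Ornstein–Uhlenbeck process with law $\gamma_C$, then $u+\eta_t$ solves the DDO Langevin equation with drift $G(v)-v$ and never changes the underlying shape. For these data, a preliminary transformation such as the smoothing operator of Lim et al. is necessary.

## 6 Discussion and Conclusions

We have characterized the data for which function-valued Gaussian noise produces the density that DDOs require, and identified a canonical noise. The Cameron–Martin assumption is nearly necessary for finite-dimensional data, but can be weakened by a power for log-concave data.

The score in Theorem 4 is a weak derivative, and we do not claim Fréchet differentiability. We also do not address the mixing time of the sampler. Equation (4) suggests alternating between training a denoiser and updating the covariance. The convergence of such a scheme is left open.

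## Appendix A. Notation

We write $\|\cdot\|_1$ and $\|\cdot\|_2$ for the trace and Hilbert–Schmidt norms, and $\operatorname{TV}(\alpha,\beta)=\sup_B|\alpha(B)-\beta(B)|$. Logarithms are natural. Operators on $H_n$ are extended by zero. The letter $c$, without a subscript, denotes a constant that may change between occurrences.

We use three standard properties of relative entropy. It decreases under measurable maps. It is jointly lower semicontinuous under weak convergence. For bounded $F$, it satisfies the Donsker–Varadhan inequality $\mathbb E_\alpha F\le\operatorname{KL}(\alpha\|\beta)+\log\mathbb E_\beta e^F$.

## Appendix B. Proofs of Theorems

### B.1 Localization

**Lemma 8.**

(i) *If $\nu_C\ll\gamma_C$, then $C$ masks $\mu$, and so does every noise $C'\ge C$.*

(ii) *If $\mu(A_k)\to1$ and each $\mu_{A_k}$ is maskable, there is a positive noise $C$ such that $\sigma^2C$ masks $\mu$ for all $\sigma>0$.*

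(iii) *An indelible measure that is not a point mass is not maskable.*

*Proof.* (i) The measure $\nu_C$ is quasi-invariant under Cameron–Martin shifts. The set where its density is positive is therefore invariant under these shifts, up to null sets. By the Gaussian zero–one law (Bogachev, 1998, Section 2.5), this set has full measure. For $C'$, convolve both measures with $\gamma_{C'-C}$.

(ii) By (i), there are positive noises $C_k$ masking $\mu_{A_k}$. Let their eigenvalues be $c_{k,j}$. Choose $\omega_{k,j}>0$ with $\omega_{k,j}\to\infty$ as $j\to\infty$ and $\sum_j\omega_{k,j}c_{k,j}\le2^{-k}$. Let $\widetilde C_k$ have the same eigenvectors as $C_k$ and eigenvalues $\omega_{k,j}c_{k,j}$.

After finitely many of its eigenvalues are increased, $\sigma^2\widetilde C_k$ dominates $C_k$. This change replaces a Gaussian measure by an equivalent one, and convolution preserves equivalence. Hence $\sigma^2\widetilde C_k$ masks $\mu_{A_k}$. Put $C=\sum_k\widetilde C_k$. Every $\gamma_{\sigma^2C}$-null set has $\nu_{\sigma^2C}$-measure at most $1-\mu(A_k)$ for all $k$, and (i) applies.

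(iii) Take $A$ with $0<\mu(A)<1$. If $C$ masked $\mu$, then by (i) both $\mu_A*\gamma_C$ and $\mu_{A^c}*\gamma_C$ would be equivalent to $\gamma_C$. Exact recovery makes them mutually singular. ∎

### B.2 The Discretized Problem

Assume the hypotheses of Theorem 4, with $\|u\|\le R$. For $C$ on $H_n$, let $D_n(C)$ be the entropy term of $\mathcal E_n(C)$. For invertible $C$, put $X=\Pi_nu$ and $Y=X+\eta$ with $\eta\sim\gamma_C$, and let
$$M(C)=\mathbb E\big[\mathbb E[X|Y]\otimes\mathbb E[X|Y]\big],\qquad\Gamma=\operatorname{Cov}(X|Y).$$

We use the following known result (Palomar and Verdú, 2006; Payaró and Palomar, 2009; Reeves et al., 2018). For bounded $X$, the information $I(X;Y)$ is twice differentiable in $P=C^{-1}$. Its first and second derivatives in a symmetric direction $B$ are $\frac12\mathbb E\operatorname{Tr}(B\Gamma)$ and $-\frac12\mathbb E\operatorname{Tr}(B\Gamma B\Gamma)$.

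Since $D_n=\frac12\mathbb E\langle PX,X\rangle-I(X;Y)$, the derivatives of $D_n$ with respect to $P$ are
$$\partial_BD_n=\tfrac12\operatorname{Tr}(BM(C)),\qquad\partial_B^2D_n=\tfrac12\mathbb E\|\Gamma^{1/2}B\Gamma^{1/2}\|_2^2\ge0.\tag{5}$$

**Lemma 9.** *The functional $\mathcal E_n$ has a unique minimizer $C_n$. It is invertible on $H_n$ and satisfies $C_n^2=\kappa M(C_n)$. With $V_n=\mathcal E_n(C_n)$, every $C$ with $\mathcal E_n(C)<\infty$ satisfies*
$$\|C-C_n\|_1^2\le2\kappa\operatorname{Tr}(C+C_n)\,\big(\mathcal E_n(C)-V_n\big).\tag{6}$$

*Proof.* The functional is lower semicontinuous, is finite at the identity, and has bounded sublevel sets. It therefore attains its minimum. If $Ch=0$ for some nonzero $h\in H_n$, then $D_n(C)=\infty$, because $\langle u,h\rangle$ is not almost surely zero. Hence any minimizer $C_n$ is invertible. The derivative of $\operatorname{Tr}P^{-1}$ in direction $B$ is $-\operatorname{Tr}(BC^2)$, so (5) gives $C_n^2=\kappa M(C_n)$.

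Put $S=C+C_n$ and $\Delta=C-C_n$. Consider the harmonic mean
$$2(C^{-1}+C_n^{-1})^{-1}=\tfrac12(S-\Delta S^{-1}\Delta).$$
Evaluating $\mathcal E_n$ there, and using the convexity of $D_n$ in $P$, we obtain
$$V_n\le\tfrac12\big(\mathcal E_n(C)+V_n\big)-\frac1{4\kappa}\operatorname{Tr}(\Delta S^{-1}\Delta).$$
Together with $\|\Delta\|_1\le\|S^{1/2}\|_2\|S^{-1/2}\Delta\|_2$, this proves (6) and uniqueness. ∎

The next lemma connects the minimizer to (3).

**Lemma 10.** *Let $F_n=\operatorname{Tr}C_n/\kappa$. Then*
$$D_n(C_n)\le F_n,\qquad\kappa F_n^2\le\mathcal N(\mu)(1+F_n).\tag{7}$$

*Proof.* Take the observation $Z=\Pi_nu+\eta$ with $\eta\sim\gamma_{C_n}$, and let $u'$ be the posterior resample. Write $[a,b]=\langle C_n^{-1}\Pi_na,\Pi_nb\rangle$. Let $L_a$ be the corresponding likelihood ratio, and put $f=\int L_a\,d\mu(a)$. The law of $(u,u',Z)$ is
$$\frac{L_a(w)L_b(w)}{f(w)}\,\mu(da)\,\mu(db)\,\gamma_{C_n}(dw).$$
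Compare it with the probability measure $L_{a+b}(w)\,\mu(da)\,\mu(db)\,\gamma_{C_n}(dw)$, under which $a$ and $b$ are independent with law $\mu$. By (1), the ratio of the two measures is $e^{[a,b]}/f(w)$. Discarding $w$ decreases relative entropy, so
$$0\le I(u;u')\le\mathbb E[u,u']-\mathbb E\log f(Z)=\operatorname{Tr}\big(C_n^{-1}M(C_n)\big)-D_n(C_n)=F_n-D_n(C_n).$$
This proves the first inequality, and also $I(u;u')\le F_n$. Since $M(C_n)=\Pi_nM_Z\Pi_n$,
$$\operatorname{Tr}M_Z^{1/2}\ge\|M_Z^{1/2}\Pi_n\|_1=\operatorname{Tr}M(C_n)^{1/2}=\sqrt\kappa\,F_n.$$
The second inequality now follows from (3). ∎

### B.3 Proof of Theorem 4

By (7), we have $F_n/2\le V_n\le3F_n/2$, and $F_n$ is bounded if $\mathcal N(\mu)<\infty$.

For any noise $C$, projection onto $H_n$ gives
$$\mathcal E_n(\Pi_nC\Pi_n)+\frac1{2\kappa}\operatorname{Tr}\big((\mathrm{Id}-\Pi_n)C\big)\le\mathcal E(C).\tag{8}$$
The same holds with $\mathcal E_m$ on the right, for $C$ on $H_m$ and $m\ge n$. Thus $V_n$ increases to a limit $V\le\inf\mathcal E$.

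By Cauchy–Schwarz,
$$\|C-\Pi_nC\Pi_n\|_1\le2\big(\operatorname{Tr}C\cdot\operatorname{Tr}((\mathrm{Id}-\Pi_n)C)\big)^{1/2}.$$
Both $\operatorname{Tr}C$ and $\operatorname{Tr}C_n$ are at most $2\kappa\mathcal E(C)$. Combining these facts with (6) and (8) gives
$$\|C-C_n\|_1\le7\kappa\sqrt{\mathcal E(C)\big(\mathcal E(C)-V_n\big)}.\tag{9}$$
In the same way, $\|C_m-C_n\|_1\le7\kappa\sqrt{V_m(V_m-V_n)}$ for $m\ge n$.

Suppose that $V<\infty$. Then $C_n$ converges in trace norm to some $C_*$. It follows that $\gamma_{C_n}\to\gamma_{C_*}$ and $\operatorname{Law}(\Pi_nu)*\gamma_{C_n}\to\nu_{C_*}$ weakly. Lower semicontinuity gives $\mathcal E(C_*)\le V$. Hence $\inf\mathcal E=V$, and (9) shows that the minimizer is unique. Finite entropy implies that $C_*$ is positive, as in Lemma 9, and that it masks $\mu$, by Lemma 8(i).

It remains to prove (4). Fix a unit vector $h\in H_k$. For $n\ge k$, let $P_n$ be the inverse of $\Pi_nC_*\Pi_n$ on $H_n$, and set
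$$J_n(t)=\mathcal E_n\big((P_n+t\,h\otimes h)^{-1}\big),\qquad|t|\le\frac1{2\|C_*\|}.$$
These covariances have operator norm at most $2\|C_*\|$. By (5), $J_n''\le\Lambda:=R^4/2+8\|C_*\|^3/\kappa$. Since $J_n(\pm t)\ge V_n$ and $J_n(0)\le V$, Taylor's formula gives
$$|J_n'(0)|\le\frac{V-V_n}{|t|}+\frac{\Lambda|t|}2.$$
Hence $J_n'(0)\to0$. On the other hand, with $v=u+\eta$ and $\eta\sim\gamma_{C_*}$,
$$2J_n'(0)=\mathbb E\big(\mathbb E[\langle u,h\rangle\,|\,\Pi_nv]\big)^2-\kappa^{-1}\|\Pi_nC_*h\|^2.$$
Martingale convergence yields $\kappa\,\mathbb E\langle G(v),h\rangle^2=\|C_*h\|^2$. Such $h$ are dense in the unit sphere, which proves the first identity in (4). The second follows by summing over an eigenbasis of $C_*$. ∎

### B.4 Proofs of Theorem 2 and Corollary 3

*Part (a).* The case $\mu=\delta_0$ is trivial. Otherwise, restrict to the closed span of the support and take $\kappa=2K/\delta^2$. By (7), $F_n^2/(1+F_n)\le\delta^2/2$, so $F_n\le\delta$. Thus $\operatorname{Tr}C_n\le2K/\delta$ and $D_n(C_n)\le\delta$. Both bounds pass to $C_*$, as in Section B.3.

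*Part (b).* Use the eigenbasis of $C$, and let $g_n=\int L^n_{a/2}\,d\mu(a)$ be the density martingale of $u/2+\eta$. Adding independent noise decreases total variation, so
$$\operatorname{TV}\big(\operatorname{Law}(u/2+\eta),\gamma_C\big)=\operatorname{TV}(\nu_{4C},\gamma_{4C})\le\varepsilon.$$
Therefore $\int(g_n-1)_+\,d\gamma_C\le\varepsilon$.

Each $g_n$ is a convex function, so $W_n=\{g_n\le2\}$ and $W=\bigcap_nW_n$ are convex sets. Doob's inequality gives $\gamma_C(W^c)\le\varepsilon$, and hence $\nu_C(W^c)\le2\varepsilon$. By Markov's inequality, the set
$$A=\{a:\mathbb P(a+\eta\notin W)\le1/4\}$$
satisfies $\mu(A)\ge1-8\varepsilon\ge1/2$.

For $a,b\in A$, both $a+\eta$ and $b+\eta$ lie in $W$ with probability at least $1/2$. On that event their midpoint lies in $W$ too. Since $W_n$ depends only on the first $n$ coordinates, (1) gives
$$2\ge\int_{W_n}g_n^2\,d\gamma_C=\iint e^{[a,b]_n/4}\,\mathbb P\Big(\frac{a+b}2+\eta\in W_n\Big)\,d\mu\,d\mu\ge\frac12\iint_{A\times A}e^{[a,b]_n/4}\,d\mu\,d\mu.$$
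Consequently,
$$\sup_n\iint e^{[a,b]_n/4}\,d\mu_A\,d\mu_A\le16.\tag{10}$$

Now let $u\sim\mu_A$, let $Z$ be any observation, and put $m_j=\langle M_Z\varphi_j,\varphi_j\rangle$. By the Donsker–Varadhan inequality and (10),
$$\sum_{j\le n}\frac{m_j}{c_j}=\mathbb E[u,u']_n\le4I(u;u')+4\log16\le12\big(1+I(u;u')\big).$$
Since $\langle M_Z^{1/2}\varphi_j,\varphi_j\rangle\le\sqrt{m_j}$, Cauchy–Schwarz gives
$$\big(\operatorname{Tr}M_Z^{1/2}\big)^2\le\operatorname{Tr}C\sum_j\frac{m_j}{c_j}\le12\operatorname{Tr}C\,\big(1+I(u;u')\big).$$

*Part (c).* Sufficiency and the final assertion follow from part (a) and Lemma 8.

For necessity, let a positive noise $C$ mask $\mu$, and let $B$ be a large ball. Then $\mu_B*\gamma_C$ has a density $f$ with respect to $\gamma_C$. For $u\sim\mu_B$, Mehler's formula shows that $e^{-t}u+\eta$ has density $T_tf$, where $T_t$ is the Ornstein–Uhlenbeck semigroup of $\gamma_C$. Since $T_tf\to1$ in $L^1$,
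$$\operatorname{TV}(\mu_B*\gamma_{\sigma^2C},\gamma_{\sigma^2C})\to0\qquad\text{as }\sigma\to\infty.$$
Apply part (b) to $\mu_B$ and $\sigma^2C$. ∎

*Proof of Corollary 3.* Let $u\sim\mu_A$, and let $Z$ be the index of the first covering ball of radius $n^{-1/2}$ that contains $u$. Then $I(u;u')\le\log N(n^{-1/2})$ and $\mathbb E\|u-\mathbb E[u|Z]\|^2\le1/n$.

The numbers $\sqrt{q_j}$ are the singular values of the map $h\mapsto\langle u,h\rangle$ from $H$ to $L^2(\mu_A)$. This map is the sum of $h\mapsto\langle\mathbb E[u|Z],h\rangle$, whose trace norm is $\operatorname{Tr}M_Z^{1/2}$, and a map of Hilbert–Schmidt norm at most $n^{-1/2}$. The sum of the $n$ largest singular values is a norm, so $\sum_{j\le n}\sqrt{q_j}\le\operatorname{Tr}M_Z^{1/2}+1$. Now apply (3). ∎

### B.5 Proofs of Theorem 5 and Corollary 6

Let $(e_n)$ be the eigenbasis of $Q$, and put $w_n=\sqrt{q_n/\ell_n}$.

*Part (a).* Let $Ce_n=w_ne_n$. Since $(w_n)$ is decreasing and summable, $w_n\le c/n$. The variables $x_n=\langle u,e_n\rangle/\sqrt{w_n}$ are orthogonal in $L^2$, with $\mathbb Ex_n^2=w_n\ell_n$. Hence $\mathbb E\sum_nx_n^2/\ell_n<\infty$, and the measure of $A=\{\sum_nx_n^2/\ell_n\le R\}$ tends to one as $R\to\infty$.

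Let $a,b$ be independent samples from $\mu$. On $A\times A$ we have $|[a,b]_n|\le R\ell_N$ for $n\le N$. For $n>N$, orthogonality gives
$$\mathbb E\big([a,b]_n-[a,b]_N\big)^2=\sum_{N<j\le n}w_j^2\ell_j^2\le c\,e^{-\ell_N/2}.$$
By Chebyshev's inequality, for all $n$ and $N$,
$$\mathbb P\big(a,b\in A,\ [a,b]_n>R\ell_N+1\big)\le c\,e^{-\ell_N/2}.$$
It follows that $\sup_n\iint_{A\times A}e^{[a,b]_n/(4R)}\,d\mu\,d\mu<\infty$. This is (2) for $\mu_A$ and the noise $4RC$. Lemma 8 completes the proof.

*Part (b).* Split $\mathbb N$ into consecutive finite blocks $B_k$ with $S_k=\sum_{n\in B_k}w_n\ge1$. For $n\in B_k$, put $p_n=w_n/S_k$ and $a_n=\sqrt{q_n/p_n}$. For each $k$, partition $[0,1)$ into intervals of lengths $p_n$, $n\in B_k$. Let $\theta$ be uniform, and let $n_k(\theta)$ be the index of its interval. Since $p_n\to0$, any tail of the sequence $(n_k)$ determines $\theta$.

Define signs $\epsilon_k(\theta)$ inductively. Take a finite interval partition on whose cells $n_1,\dots,n_k$ and $\epsilon_1,\dots,\epsilon_{k-1}$ are constant. Let $\epsilon_k$ equal $1$ and $-1$ on the two halves of each cell. Then
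$$u=\sum_k\epsilon_k(\theta)\,a_{n_k}e_{n_k}$$
converges almost surely, is centered, and has covariance $Q$. Its law is non-atomic because $u$ determines $\theta$.

Given any noise $C$, put $b_n=2\sqrt{\ell_n\langle Ce_n,e_n\rangle}$. The Gaussian tail bound and the Borel–Cantelli lemma show that, almost surely, $|\langle\eta,e_n\rangle|\le b_n$ for all large $n$. Moreover,
$$\mathbb E\sum_k\frac{b_{n_k}^2}{a_{n_k}^2}=4\sum_n\frac{p_n^2\ell_n}{q_n}\langle Ce_n,e_n\rangle\le4\operatorname{Tr}C.$$
Thus $a_{n_k}>2b_{n_k}$ eventually. For all large $k$, the index $n_k$ is therefore the only $n\in B_k$ with $|\langle u+\eta,e_n\rangle|>b_n$. This recovers $\theta$, and hence $u$.

*Part (c).* Translation by $m$ preserves maskability, since $m$ lies in the Cameron–Martin space of $C+m\otimes m$. We may therefore assume that $\mu$ is centered. By Borell (1974), there are universal constants $k_0,k_1>0$ with the following property. Every centered log-concave real variable $\xi$ satisfies $\mathbb E\xi^4\le k_1(\mathbb E\xi^2)^2$, and satisfies $\mathbb Ee^\xi\le2$ if $\mathbb E\xi^2\le k_0$.

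Suppose that $\sum_nq_n^{2/3}<\infty$, and let $C=\sigma^2Q^{2/3}$. For fixed $a$ and $b\sim\mu$, the variable $[a,b]_n$ is centered and log-concave. Its variance is at most $\sigma^{-4}U(a)$, where $U(a)=\sum_jq_j^{-1/3}\langle a,e_j\rangle^2$. Since $\mathbb EU=\sum_jq_j^{2/3}<\infty$, the measure of $A=\{U\le k_0\sigma^4\}$ tends to one as $\sigma\to\infty$. Also $\iint_{A\times A}e^{[a,b]_n}\,d\mu\,d\mu\le2$. Apply (2) and Lemma 8.

Conversely, suppose that $\mu$ is maskable. Section B.4 provides a positive noise and a bounded set $A$ that satisfy (10), with $\mu(A^c)\le1/(4k_1)$. Put $d_j=\langle Q\varphi_j,\varphi_j\rangle$. The fourth moment bound and Cauchy–Schwarz give $\langle Q_A\varphi_j,\varphi_j\rangle\ge d_j/2$.

Every moment of $[a,b]_n$ under $\mu_A\otimes\mu_A$ is the squared norm of a moment tensor, and so is non-negative. Expanding the exponential in (10) therefore bounds the second moment:
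$$\frac14\sum_{j\le n}\frac{d_j^2}{c_j^2}\le\sum_{i,j\le n}\frac{\langle Q_A\varphi_i,\varphi_j\rangle^2}{c_ic_j}=\iint[a,b]_n^2\,d\mu_A\,d\mu_A\le512.$$
By the inequalities of Jensen and Hölder,
$$\operatorname{Tr}Q^{2/3}\le\sum_jd_j^{2/3}\le\Big(\sum_jd_j^2/c_j^2\Big)^{1/3}(\operatorname{Tr}C)^{2/3}<\infty.\qquad∎$$

*Proof of Corollary 6.* Write $u=Sx$ with $S=\operatorname{diag}(s_n)$, and suppose that $\sum_ns_n^2/\ell_n<\infty$. By Lemma 8(ii), we may assume that $x$ is bounded. Let $\beta\in\ell^2$ list the singular values of $(\mathbb E[x\otimes x])^{1/2}$ in decreasing order.

Horn's inequality for singular values of a product gives $\sum_{j\le n}\sqrt{q_j}\le\sum_{j\le n}s_j\beta_j$ for all $n$. Summation by parts and Cauchy–Schwarz yield
$$\sum_j\sqrt{q_j/\ell_j}\le\sum_js_j\beta_j/\sqrt{\ell_j}<\infty.$$
Theorem 5(a) applies on the closed span of the data. If that span is finite-dimensional, maskability is immediate.

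If $\sum_ns_n^2/\ell_n=\infty$, there is a positive $\beta\in\ell^2$ with $\sum_ns_n\beta_n/\sqrt{\ell_n}=\infty$. By rearrangement, we may take $\beta$ decreasing. Apply Theorem 5(b) with $q_n=s_n^2\beta_n^2$. The resulting measure is carried by $X$, since $\mathbb E\|x\|^2=\sum_n\beta_n^2<\infty$. ∎

### B.6 Proof of Theorem 7

Write $\theta=t\omega$ with $t\in[1,2]$ and $\omega\in\mathbb S^2$. The function $u_\theta$ has a crease along the plane $\{x\cdot\omega=t\}$, and this plane determines $\theta$.

Fix a non-negative $\chi\in C_c^\infty(D)$ that equals one on $\{|x|\le3\}$. Fix an odd $\zeta\in C_c^\infty(\mathbb R)$ with $\int_0^\infty\zeta=1$. For $j\ge1$, define
$$\psi_{j,\theta}(x)=\chi(x)\,4^j\zeta'\big(2^j(x\cdot\omega-t)\big).$$

*Step 1: the tests locate the crease.* Fix $\theta_0,\theta\in\Theta$, and let $g(s)=\int_{x\cdot\omega=s}\chi u_{\theta_0}$. This function is Lipschitz, with $g'(s)=\int_{x\cdot\omega=s}\partial_\omega(\chi u_{\theta_0})$ for almost every $s$. Integration by parts gives
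$$\langle u_{\theta_0},\psi_{j,\theta}\rangle=-\int g'(t+2^{-j}s)\,\zeta(s)\,ds.$$
The gradient of $u_{\theta_0}$ is bounded, and is continuous away from the crease and the two centers. If $\theta\ne\theta_0$, the plane $\{x\cdot\omega=t\}$ meets this exceptional set in zero area, so $g'$ is continuous at $t$. If $\theta=\theta_0$, the derivative $\partial_\omega u_{\theta_0}$ drops by $2t/|x|$ across the plane. Therefore
$$\lim_j\langle u_{\theta_0},\psi_{j,\theta}\rangle=\begin{cases}0,&\theta\ne\theta_0,\\ \displaystyle\int_{x\cdot\omega=t}\frac{2t\chi(x)}{|x|}>0,&\theta=\theta_0.\end{cases}\tag{11}$$

*Step 2: the noise variances are summable.* Since $\widehat\zeta$ is a Schwartz function that vanishes at zero, $\sum_j|\widehat\zeta(2^{-j}\xi)|^2$ is bounded. For $h\in H$, Plancherel's theorem in $t$ and the Fourier slice theorem give
$$\sum_j\int_{\mathbb S^2}\int_1^2\langle h,\psi_{j,t\omega}\rangle^2\,dt\,d\omega\le c\int_{\mathbb S^2}\int_{\mathbb R}|\widehat{\chi h}(\xi\omega)|^2\,\xi^2\,d\xi\,d\omega\le c\|h\|^2.$$
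The last step uses the dimension: $\xi^2$ is the Jacobian of polar coordinates in $\mathbb R^3$.

Let $C$ be any noise, and put $\sigma_j(\theta)=\|C^{1/2}\psi_{j,\theta}\|$. Taking $h=\eta$ and averaging shows that $\sum_j\sigma_j(\theta)^2<\infty$ on a Borel set $\Theta_0$ of full Lebesgue measure. Since the harmonic series diverges,
$$\liminf_j\sqrt j\,\sigma_j(\theta)=0\qquad\text{for all }\theta\in\Theta_0.\tag{12}$$

*Step 3: a uniform bound on the noise.* We have $\|\psi_{j,\theta}-\psi_{j,\theta'}\|\le c\,8^j|\theta-\theta'|$. Choose a $16^{-j}$-net of $\Theta$ with at most $c\,16^{3j}$ points. At each net point,
$$\mathbb P\big(|\langle\eta,\psi_{j,\theta}\rangle|>5\sqrt j\,\sigma_j(\theta)\big)\le2e^{-25j/2}.$$
These probabilities are summable over all the nets. Passing from $\theta$ to its nearest net point changes the two sides of this inequality by at most $c\,2^{-j}(\|\eta\|+\sqrt{j\|C\|})$. By the Borel–Cantelli lemma, there is a Borel set $E$ with $\gamma_C(E)=1$ such that, for $\eta\in E$,
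$$|\langle\eta,\psi_{j,\theta}\rangle|\le5\sqrt j\,\sigma_j(\theta)+o(1)\qquad\text{uniformly in }\theta\in\Theta.\tag{13}$$

*Step 4: recovery.* Let $v=u_{\theta_0}+\eta$ with $\theta_0\in\Theta_0$ and $\eta\in E$. For $\theta\in\Theta_0$, consider
$$\liminf_j\Big(|\langle v,\psi_{j,\theta}\rangle|+\sqrt j\,\sigma_j(\theta)\Big).$$
If $\theta\ne\theta_0$, this quantity is zero by (11)–(13). If $\theta=\theta_0$, it is positive. Indeed, along any subsequence on which the second term tends to zero, (11) and (13) show that the first term has a positive limit.

Thus $v$ determines $\theta_0$, and the Borel map $(\theta,\eta)\mapsto u_\theta+\eta$ is injective on the full-measure set $\Theta_0\times E$. By the Lusin–Souslin theorem its inverse is Borel, which gives the required measurable recovery of $u_{\theta_0}$. ∎
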